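# Conjunctive Key-Terms with Max Rewards Help Only When They Contain a Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A conversational recommender can ask about a key-term instead of recommending an item. We study which key-term vocabularies make this worthwhile, when a key-term's reward is a discounted maximum of its items' mean rewards plus Gaussian noise. Key-terms may overlap. We define a polynomial-time computable depth $D(n)$, which measures the best hierarchy in the vocabulary that narrows the catalog to about $n$ items. A descent algorithm finds an $\varepsilon$-optimal item with $\tilde O(D(n)^3/\varepsilon^2)$ questions and $O(n/\varepsilon^2)$ recommendations. Our main theorem is a converse for vocabularies closed under conjunction. For $n$ at least logarithmic, every agent that makes a logarithmic factor fewer recommendations needs $\tilde\Omega(D(n)^2/\varepsilon^2)$ questions. Here the hidden factors are polylogarithmic in the numbers of items and key-terms. Both exponents are attained, and corresponding bounds hold for the minimax regret. Without closure under conjunction, the converse fails by an exponential margin, and it is NP-hard to approximate the sample complexity even up to a fixed power and polylogarithmic factors.

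## 1 Introduction

A cold-start user will not rate thousands of items, so a conversational recommender also asks about key-terms such as "fast food". Zuo et al. [1] gave empirical evidence that a user's rating of a key-term follows its best items rather than its average item. They charged regret for each question and proposed Hier-UCB, which looks for a good key-term and then switches to its items. Its gap-dependent regret bound scales with the number of key-terms plus the size of the best one.

**Research challenges.** Real vocabularies are large and overlapping. Two of the three datasets in [1] have more key-terms than items, and combinations such as "fast food and open late" multiply that number. A bound linear in the number of key-terms then shows no benefit from conversation. Two basic questions remain. Which vocabularies allow fast learning? And is hierarchical search the right way to use them?

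Without noise, hierarchy is not needed. The filters "price at most $x$" locate the best of $N$ items by binary search, although they form a single deep chain. With noise, a user whose preferences rise slowly along the chain makes this search expensive. To extend that obstacle to a general vocabulary, we must construct a user on whom all key-terms are uninformative at once, however they overlap.

**Our contributions.** We work in the discounted-maximum model used in the experiments of [1], with binary weights and Gaussian noise. A vocabulary is *conjunctive* if the intersection of two key-terms is a key-term.

- We define a polynomial-time computable *depth* $D(n)$ and an algorithm, *Hier-Descent*. On any vocabulary it reduces the catalog to $2n$ candidates using $\tilde O(D(n)^3/\varepsilon^2)$ questions (Theorem 1).
- We prove that *hierarchy is necessary on every conjunctive vocabulary* (Theorem 2). If any agent succeeds with $q/\varepsilon^2$ questions and $m/\varepsilon^2$ recommendations, where $q,m\ge1$ and $\varepsilon\le 1/4$, then a hierarchical agent succeeds with $\tilde O(q^{3/2}/\varepsilon^2)$ questions and $\tilde O(m/\varepsilon^2)$ recommendations.
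- We bound the *minimax regret* of every conjunctive vocabulary from both sides in terms of $D$ (Theorem 3).
- We show that both exponents are attained, and that *conjunction cannot be dropped*. Without it, there is an exponential separation (Theorem 4), and no efficiently computable substitute for $D$ exists unless P = NP (Theorem 5).

Section 2 discusses related work and Section 3 defines the model. Section 4 proves the main results, Section 5 studies their limits, and Section 6 concludes.

## 2 Related Work

### 2.1 Conversational Bandits

ConUCB [2] and its successors [3, 4] treat key-term feedback as a linear measurement, available on a prescribed schedule. Zuo et al. [1] let the agent choose between questions and recommendations. Their analysis assumes only that the best key-term contains the best item, which is weaker than our model. Categorized bandits [5] assume a dominance order between categories. To our knowledge, no earlier work characterizes the overlapping vocabularies on which max-type feedback helps.

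### 2.2 Subset Queries and Structured Bandits

Steinke [6] analyzed noisy descent in a balanced binary tree for private selection. In our terms it costs $O(\log^3N/\varepsilon^2)$ questions. Leeman and Manurangsi [7] save nearly a logarithmic factor with freely designed queries. Hier-Descent extends binary descent to a given overlapping vocabulary. Group testing with restricted tests, as in [8], concerns Boolean item values.

For general structured bandits, the decision-estimation coefficient [9] and the maximin volume [10] can leave exponential or larger gaps between upper and lower bounds. Brukhim et al. [11] prove combinatorial and computational barriers to a general theory. For conjunctive vocabularies, our gap is a power $3/2$, up to logarithms.

We borrow several techniques. The halving step in Lemma 1 is related to Stoeckl's deterministic lower bound for missing item finding [12]. Lemma 2 uses the exponential-clock coupling [13]. Lemma 3 is a standard comparison with a reference model, as in [9]. Theorem 5 uses the list-decoding argument familiar from label cover [14].

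## 3 Problem Formulation

### 3.1 Stochastic Conversational Bandit

Let $\mathcal A$ be a set of $N\ge2$ items. We identify each key-term with its set of items. The vocabulary $\mathcal K$ is a known family of $K$ subsets of $\mathcal A$, and it includes $\mathcal A$ itself. It is **conjunctive** if it is closed under intersection, with the empty set allowed.

For example, take all conjunctions of tags. If each item has at most $s$ tags, then $K\le N2^s+1$. Range filters on $s$ numerical attributes give $K\le N^{2s}+1$. Our statistical bounds depend on $K$ only through $\log K$.

The user has unknown means $\mu\in[0,1]^{\mathcal A}$. Write
$$f(S)=\max_{a\in S}\mu_a,\qquad f(\emptyset)=0,\qquad \mu^*=f(\mathcal A).$$
In each round the agent takes one of two actions:

- It *recommends* an item $a$ and receives a reward drawn from $\mathcal N(\mu_a,1)$.
- It asks a *question* $S\in\mathcal K$ and receives a reward drawn from $\mathcal N(\lambda f(S),1)$.

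The noise is independent across rounds. The discount $\lambda\in(0,1)$ is fixed and known, and constants $c,C>0$ may depend on it.

The regret over $T$ rounds is $T\mu^*$ minus the expected total reward. Let $R^*(T)$ be its minimax value. An item is *$\varepsilon$-optimal* if $\mu_a\ge\mu^*-\varepsilon$. Let $Q^*(\varepsilon)$ be the least number of rounds in which some agent outputs such an item with probability at least $2/3$ for every $\mu$. Agents may be adaptive and randomized, and all budgets are worst-case.

We use two standard tools.

1. Averaging $\lceil2\ln(2/\delta)/(\lambda\alpha)^2\rceil$ answers estimates $f(S)$ *to accuracy $\alpha$*, with failure probability at most $\delta$.
2. On $k$ items, MOSS has regret at most $40\sqrt{kT}$ [15, Theorem 9.1]. Run it for $Ck/\varepsilon^2$ rounds and output the item of a random round. By Markov's inequality, that item is within $\varepsilon$ of the best of the $k$ with probability at least $0.99$.

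### 3.2 Hierarchy Revisited

In a hierarchy, each key-term is covered by a few lower key-terms and a few loose items. We allow about $t^3$ children that lie $t$ levels lower.

Fix an integer $n\ge1$. We assign ranks $\rho$ in stages $r=0,1,2,\dots$. For $Y\in\mathcal K$, let $c_r(Y)$ be the value of the linear program
$$
\min_{x,y\ge0}\ \sum_{S:\,\rho(S)<r}\frac{x_S}{(r-\rho(S))^3}+\frac1n\sum_{a\in Y}y_a
\quad\text{s.t.}\quad y_a+\sum_{S\ni a:\,\rho(S)<r}x_S\ge1\quad(a\in Y).\tag{1}
$$
At stage $r$, every unranked $Y$ with $c_r(Y)\le1$ receives rank $r$. Key-terms that are never ranked have rank $\infty$. The **depth** is
$$D(n)=\rho(\mathcal A).$$
A key-term has rank $0$ exactly when it has at most $n$ items. In particular $D(N)=0$.

The ranks are computable in time polynomial in $N$ and $K$. To see this, let $n<N$ and suppose that $KN$ consecutive stages after stage $0$ assign no rank. Then each unranked $Y$ has at least $n$ items outside all ranked key-terms. Otherwise its cost in the last of these stages would be at most $1-1/n+K/(KN)^3\le1$. Since $|Y|>n$, its cost stays above $1$ forever. Thus $O(K^2N)$ stages suffice.

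## 4 Algorithm & Theoretical Analysis

### 4.1 Hier-Descent

For each $Y$ of finite rank, take an optimal solution $(x,y)$ of (1) with $r=\rho(Y)$. Define its *shortlist* as $\mathcal L(Y)=\{a\in Y:y_a\ge1/2\}$, so that $|\mathcal L(Y)|\le2n$.

The vector $2x$ fractionally covers $Y\setminus\mathcal L(Y)$. Greedy weighted set cover costs at most $1+\ln N$ times any fractional cover [16]. It therefore finds a family $\mathcal C(Y)$ of *children* that covers $Y\setminus\mathcal L(Y)$ and satisfies
$$\sum_{S\in\mathcal C(Y)}t_S^{-3}\le\kappa:=2(1+\ln N),\qquad t_S:=\rho(Y)-\rho(S)\ge1.\tag{2}$$
If a shortlist is empty, we add an arbitrary item to it.

**Algorithm 1: Hier-Descent$(n,\varepsilon,\delta)$**

1. Let $D=D(n)$. If $D=0$, return $\mathcal A$. Otherwise set $Y=\mathcal A$ and $\eta=\varepsilon/(4D)$. Each estimate below uses fresh answers and has failure probability at most $\delta/(2\kappa D^3)$.
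2. If $\rho(Y)=0$, return $\mathcal L(Y)$. Otherwise compute $\hat f(Y)$ to accuracy $\eta$.
3. Examine the children $S\in\mathcal C(Y)$ in increasing order of $t_S$, computing $\hat f(S)$ to accuracy $t_S\eta$. As soon as $\hat f(S)\ge\hat f(Y)-2t_S\eta$, set $Y=S$ and go to step 2.
4. If no child is accepted, return $\mathcal L(Y)$.

The agent then switches to MOSS on the returned list and asks no further questions.

**Theorem 1.** *Let $\mathcal K$ be any vocabulary, let $D=D(n)<\infty$, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Hier-Descent asks at most*
$$CD^3\varepsilon^{-2}\log N\,\log\big((D+1)N/\delta\big)$$
*questions and returns at most $2n$ items. With probability at least $1-\delta$, one of them is $\varepsilon$-optimal.*

*Proof.* Assume $D\ge1$. For each pass through step 3, let $t$ be the rank drop of the accepted child, or $\rho(Y)$ if none is accepted. These numbers are positive and sum to at most $D$.

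Every examined child has $t_S\le t$. By (2), the pass examines at most $\kappa t^3$ children, and their values $t_S^{-2}$ sum to at most $\kappa t$. Hence there are at most $2\kappa D^3$ estimates in total. Their inverse squared accuracies sum to at most $(1+\kappa)D/\eta^2$, which gives the bound on questions.

With probability at least $1-\delta$, all estimates are accurate. An accepted child then satisfies $f(S)\ge f(Y)-4t_S\eta$. So the final $Y$ has $f(Y)\ge\mu^*-4D\eta=\mu^*-\varepsilon$. A rejected child satisfies $f(S)<\hat f(Y)-t_S\eta\le f(Y)$. Therefore the best item of the final $Y$ lies in no child, and it belongs to $\mathcal L(Y)$. ∎

### 4.2 Lower Bound Analysis

Fix an integer $H$ with $1\le H\le D(n)$, and put
$$L=\lceil\log_2(4KH)\rceil,\qquad G=4096L^5.$$
We will plant items of slowly increasing value along a chain of key-terms. Any question that is likely to hit a planted item will be certain to contain a slightly worse one. Its answer is then almost predictable. There are three steps.

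#### 4.2.1 A chain with no shortcuts

**Lemma 1.** *There are key-terms $X_0\subseteq\dots\subseteq X_H$ and a set $I\subseteq\{1,\dots,H\}$ with $|I|\ge H/2$ such that, for every $i\in I$:*

1. *$\rho(X_i)\ge i$;*
2. *for every power of two $t\ge 1$ with $Gt\le i$, each key-term $S\subseteq X_i$ with $\rho(S)\ge i-t$ contains $X_{i-Gt}$.*

*Proof.* Let $J=16L^2$. A *scale* is a power of two $t\ge1$ with $Jt\le H$. There are at most $L$ scales.

We run a random process on states $(X,i)$ with $X\in\mathcal K$ and $\rho(X)\ge i$. It starts at $(\mathcal A,H)$ and ends when $i=0$. In state $(X,i)$, let $z_t$ be the largest multiple of $Jt$ strictly below $i$, and put
$$\mathcal M_t=\{Z\in\mathcal K:Z\subseteq X,\ \rho(Z)\ge z_t\}.$$
This family contains $X$. Call a key-term $S$ *$t$-close* if $S\subseteq X$ and $\rho(S)\ge i-t$. The process moves as follows.

- **Repair.** Suppose that, for some scale $t$, a $t$-close $S$ contains at most half of the members of $\mathcal M_t$ as subsets. Move to $(S,\max\{i-t,0\})$ for one such pair.
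- Otherwise the state is **stable**. For each scale $t$, with probability $\pi_t=1/(16LJt)$, **jump** to $(Z,z_t)$ with $Z$ uniform in $\mathcal M_t$. These alternatives are mutually exclusive. With the remaining probability, **step** to $(X,i-1)$.

The set never grows, and the index strictly decreases.

*Repairs use little of the index.* Fix $t$ and a value of $z_t$. The size of $\mathcal M_t$ never increases, and each repair with these parameters at least halves it. So there are at most $1+\log_2K\le L$ such repairs. There are at most $2H/(Jt)$ values of $z_t$. The total decrease of the index through repairs is therefore at most
$$\sum_t t\cdot L\cdot\frac{2H}{Jt}\le\frac H8.$$

*Jumps use little of the index.* At a stable state, the expected decrease through a jump is at most $\sum_t\pi_tJt\le1/16$. By Markov's inequality, with probability at least $1/2$ the total decrease through jumps is at most $H/8$.

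*No key-term is often exposed.* At a stable state, call $W\in\mathcal K$ *$t$-exposed* if $W\subseteq X$ and some $t$-close $S$ does not contain $W$. By stability, more than half of the members of $\mathcal M_t$ lie inside this $S$. None of those members contains $W$. So, with conditional probability at least $\pi_t/2$, the next set fails to contain $W$, and $W$ is never exposed again.

Put $u_t=4L/\pi_t=1024L^4t$. The probability that $W$ is $t$-exposed more than $u_t$ times is at most $(1-\pi_t/2)^{u_t}\le e^{-2L}$. A union bound over $W$ and $t$ gives $KLe^{-2L}<1/4$.

We can thus fix a run in which jumps use at most $H/8$ of the index and every exposure bound holds. This run has at least $3H/4$ steps, and hence at least $3H/4$ stable indices. Let $X_j$ be the set in the first state whose index is at most $j$.

For a stable index $i$ and a scale $t$ with $Gt\le i$, put $j=Gt\lfloor i/(Gt)\rfloor$. Discard $i$ if, for some such $t$, the set $X_j$ is $t$-exposed at $i$. For each $t$ there are at most $H/(Gt)$ possible values of $j$. So the number of discarded indices is at most
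$$\sum_t\frac{H}{Gt}\,u_t\le\frac H4.$$

Let $I$ consist of the remaining stable indices. Property 1 holds at every visited index. Each $t$ in property 2 is a scale, and its $j$ satisfies $i-Gt<j\le i$. Since $X_j\subseteq X_i$ is not $t$-exposed at $i$, every $t$-close key-term contains $X_j\supseteq X_{i-Gt}$. ∎

#### 4.2.2 Hiding items along the chain

**Lemma 2.** *Let $\mathcal K$ be conjunctive and $n\ge2$. There are an integer $h\in[H/2,H]$, random items $a_1,\dots,a_h$, and deterministic numbers $b(S)$ with the following property. Put $F(S)=\max\{j:a_j\in S\}$, or $0$ if there is no such $j$. Then for all $S\in\mathcal K$ and $a\in\mathcal A$,*
$$\mathbb E\,(F(S)-b(S))^2\le8G^3L,\qquad \Pr\big(a\in\{a_1,\dots,a_h\}\big)\le 2L/n.$$

*Proof.* Take the chain from Lemma 1. Write $I=\{i_1<\dots<i_h\}$ and $Y_j=X_{i_j}$.

Since $\rho(Y_j)\ge i_j$, we have $c_{i_j-1}(Y_j)>1$. The dual of (1) therefore has a feasible solution of total mass greater than one. Scaling it down gives a probability distribution $p_j$ on $Y_j$ with
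$$p_j(a)\le 1/n\quad(a\in\mathcal A),\qquad p_j(S)\le(i_j-1-\rho(S))^{-3}\quad\text{if }\rho(S)<i_j-1.\tag{3}$$

Let $b(S)$ be the largest $j$ with $Y_j\subseteq S$, or $0$ if there is none. Writing $b=b(S)$, we claim that
$$p_{b+u}(S)\le(2G/u)^3\qquad(1\le u\le h-b).\tag{4}$$
This is trivial for $u\le G$. Otherwise let $j=b+u$, and let $t$ be the largest power of two with $Gt\le u-1$. Then $t\ge u/(2G)$ and $i_j-Gt\ge i_{b+1}$.

The set $S\cap Y_j$ is a key-term; this is our only use of conjunction. If its rank were at least $i_j-t$, Lemma 1 would give $S\supseteq X_{i_j-Gt}\supseteq Y_{b+1}$, contrary to the definition of $b$. So its rank is at most $i_j-t-1$. Now (3) gives $p_j(S)=p_j(S\cap Y_j)\le t^{-3}$, which proves (4).

Draw independent rate-one exponential variables $(E_a)_{a\in\mathcal A}$, and set
$$a_j=\arg\min_a E_a/p_j(a).$$
Then $a_j$ has law $p_j$. Since $a_j\in Y_j$, we always have $F(S)\ge b$. By (4),
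$$\mathbb E\,(F(S)-b)^2\le\sum_{u=1}^{h-b}u^2p_{b+u}(S)\le8G^3(1+\ln h)\le8G^3L.$$

Finally, fix an item $a$ and let $M_j=\min_{a'\ne a}E_{a'}/p_j(a')$. Each $M_j$ is exponential with rate $1-p_j(a)\ge1/2$, and the vector $(M_j)$ is independent of $E_a$. If $a$ is selected for some $j$, then $E_a\le\max_jM_j/n$. This has probability at most
$$\frac1n\,\mathbb E\max_jM_j\le\frac1n\int_0^\infty\min\{1,he^{-x/2}\}\,dx=\frac{2(1+\ln h)}n\le\frac{2L}{n}.\qquad∎$$

#### 4.2.3 Predictable answers carry little information

**Lemma 3.** *Let $\mathcal K$ be any vocabulary, $0<\varepsilon\le1/4$, $q>0$ and $m\ge12$. Let $\mu$ be a random vector in $[\frac12,\frac12+2\varepsilon]^{\mathcal A}$ with $\mu^*=\frac12+2\varepsilon$. Suppose there are deterministic numbers $f_0(S)$ such that*
$$\mathbb E\,(f(S)-f_0(S))^2\le\varepsilon^2/q\quad(S\in\mathcal K),\qquad\Pr(\mu_a\ne\tfrac12)\le1/m\quad(a\in\mathcal A).$$
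*Then an agent with at most $q/(2\varepsilon^2)$ questions and at most $m/(8\varepsilon^2)$ recommendations outputs an $\varepsilon$-optimal item with probability at most $7/12$, averaged over $\mu$.*

*Proof.* Let $P_0$ be the law of the interaction when each item has mean $1/2$ and each question $S$ has mean $\lambda f_0(S)$. These means need not come from a valid user. Under $P_0$ the output $\hat a$ is independent of $\mu$, so $\mu_{\hat a}\ne1/2$ with probability at most $1/12$. Success requires this event.

The chain rule for relative entropy gives
$$\mathbb E_\mu\mathrm{KL}(P_0\,\|\,P_\mu)\le\frac12\left(\frac q{2\varepsilon^2}\cdot\frac{\varepsilon^2}q+\frac m{8\varepsilon^2}\cdot\frac{4\varepsilon^2}m\right)=\frac12.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. So the success probability is at most $1/12+1/2$. ∎

**Theorem 2 (Hierarchy is necessary).** *Let $\mathcal K$ be conjunctive, and let $1\le H\le D(n)$ be an integer. Put $L=\lceil\log_2(4KH)\rceil$, and assume $n\ge24L$ and $0<\varepsilon\le1/4$. Suppose an agent outputs an $\varepsilon$-optimal item with probability at least $2/3$ for every $\mu\in[\frac12,1]^{\mathcal A}$. Then its budget exceeds*
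$$\frac{cH^2}{L^{16}\varepsilon^2}\ \text{ questions}\qquad\text{or}\qquad\frac{n}{16L\varepsilon^2}\ \text{ recommendations}.$$

*Proof.* Take the items from Lemma 2 and set $\mu_a=\frac12+\frac{2\varepsilon}hF(\{a\})$. Then $f(S)=\frac12+\frac{2\varepsilon}hF(S)$ for nonempty $S$. Put $f_0(S)=\frac12+\frac{2\varepsilon}hb(S)$ for these sets, and $f_0(\emptyset)=0$. Since $h\ge H/2$, Lemma 3 applies with $q=H^2/(128G^3L)$ and $m=n/(2L)$. ∎

### 4.3 Overall Regret

Define
$$V_\alpha(T)=\min\Big\{T,\ \min_{n\ge1}\big(\sqrt{nT}+D(n)^\alpha\,T^{2/3}\big)\Big\}.$$

**Theorem 3.** *Let $\mathcal K$ be conjunctive.*

*(a) For $T\ge2$ and $\Lambda=\log_2(4KNT)$,*
$$c\Lambda^{-6}\,V_{2/3}(T)\le R^*(T)\le C\Lambda^2\,V_1(T).$$
*Hier-Descent followed by MOSS attains the upper bound. Its regret is also at most*
$$C\Lambda^{10}R^*(T)\Big(1+\sqrt{R^*(T)/T^{2/3}}\Big).$$

*(b) For $0<\varepsilon\le1/4$ and $\Lambda=\log_2(4KN)$,*
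$$c\Lambda^{-16}\min_n\big(n+D(n)^2\big)\le1+\varepsilon^2Q^*(\varepsilon)\le C\Lambda^2\min_n\big(n+D(n)^3\big).$$

*Proof. Upper bounds.* For (a), take the $n$ minimizing $\sqrt{nT}+D(n)T^{2/3}$. If $D(n)=0$, use MOSS alone. If $D(n)>T^{1/3}$, the trivial bound $T$ suffices. Otherwise use Theorem 1 with $\varepsilon=D(n)/T^{1/3}$ and $\delta=1/T$. The regret is at most the number of questions plus $\varepsilon T+1+40\sqrt{2nT}$, as required.

For (b), run Hier-Descent with $\delta=0.1$ and then MOSS, each to accuracy $\varepsilon/2$. The minimizing $n$ has $D(n)^3\le N$, so each logarithm in Theorem 1 is $O(\Lambda)$.

*Lower bound in (a).* Let an agent have worst-case regret $R$.

First, $R\ge c\sqrt T$. To see this, start with all means equal to $1/2$, and raise one of two fixed items by $\Delta=1/(4\sqrt T)$. The two resulting interaction laws have total variation distance at most $1/8$. Every action other than the raised item costs at least $\min\{\Delta,(1-\lambda)/2\}$.

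If $R>(1-\lambda)T/48$, we are done. Otherwise put $\varepsilon=12R/T\le1/4$. Run the agent for $T$ rounds, aborting if it would exceed $24R/(1-\lambda)$ questions. Output its action in a uniformly random round.

For $\mu\in[\frac12,1]^{\mathcal A}$, each question costs at least $(1-\lambda)/2$. By Markov's inequality, each of the following has probability at most $1/12$: aborting, selecting a question, and selecting an item that is not $\varepsilon$-optimal. So this procedure succeeds with probability at least $3/4$.

For a large constant $C_1$, choose
$$n=\lceil C_1\Lambda R^2/T\rceil,\qquad H=\lceil C_1\Lambda^8R^{3/2}/T\rceil.$$
Then $L=O(\Lambda\log C_1)$. For $C_1$ large enough, $n\ge24L$, and both budgets of the procedure are below the thresholds in Theorem 2. That theorem forces $D(n)\le H-1$. Hence
$$\sqrt{nT}\le C\Lambda^{1/2}R,\qquad D(n)\le C_1\Lambda^8R^{3/2}/T.\tag{5}$$
This gives $V_{2/3}(T)\le C\Lambda^6R$. Substituting (5) into $V_1(T)$ and letting $R\downarrow R^*(T)$ gives the last claim of (a), which is trivial when $R^*(T)\ge(1-\lambda)T/48$.

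*Lower bound in (b).* Let $q=1+\varepsilon^2Q^*(\varepsilon)$. MOSS gives $q\le CN$. Take $n=\lceil C_1\Lambda q\rceil$ and $H=\lceil C_1\Lambda^8\sqrt q\rceil$. As above, Theorem 2 forces $D(n)<H$. Therefore $n+D(n)^2\le C\Lambda^{16}q$. ∎

**Remark.** If any agent achieves regret $\tilde O(T^{2/3})$ on a conjunctive vocabulary, then an agent that descends a hierarchy and switches once to items is minimax optimal up to polylogarithmic factors. In this sense, the design proposed in [1] extends well beyond two-level categories. We have not optimized the constants or the powers of the logarithms.

## 5 Examples and Limits

We examine the scope of the results through three questions.

- **RQ1.** Can the exponents $2$ and $3$ be improved?
- **RQ2.** Is hierarchy necessary without conjunction?
- **RQ3.** Could another efficiently computable quantity describe all vocabularies?

### 5.1 Both Exponents Are Attained

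*Disjoint categories.* Take $k\ge12$ disjoint key-terms of $n$ items each, together with $\mathcal A$ and $\emptyset$. Then $D(n)=\lceil k^{1/3}\rceil$. Raise one uniformly random item from $\frac12$ to $\frac12+2\varepsilon$. Lemma 3 applies with $q=k/4$ and $m=kn$. So $\Omega(D(n)^3/\varepsilon^2)$ questions are necessary, even with $kn/(8\varepsilon^2)$ recommendations.

*One-sided filters.* Take all prefixes of a list of $hn$ items, with $h\ge2$. By induction, a prefix of rank $r$ has at most $(r+1)n$ items. Thus $D(n)\ge h-1$.

Let $P_j$ be the prefix of length $jn$, and use estimates of accuracy $\eta=\varepsilon/(5h)$. Call $j\ge1$ *high* if $\hat f(P_j)\ge\hat f(P_h)-3(h-j)\eta$, and declare $0$ not high. Bisection uses $O(\log h)$ estimates to find a high $j$ such that $j-1$ is not high.

If the estimates are accurate, then $f(P_j)\ge\mu^*-\varepsilon$, and either $j=1$ or $f(P_j)>f(P_{j-1})$. So the last $n$ items of $P_j$ include an $\varepsilon$-optimal one. This takes $\tilde O(h^2/\varepsilon^2)$ questions.

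**Answer to RQ1.** Both vocabularies are conjunctive, so neither exponent of $D(n)$ can be improved.

### 5.2 Fast Learning without a Hierarchy

Let $E_1,\dots,E_k$ be disjoint nonempty sets with union $E$, and let $M$ be a further set, the *mask*. The *tree on $E_1,\dots,E_k$ with mask $M$* consists of the key-terms $M\cup\bigcup_{i\in U}E_i$, where $U$ ranges over the nodes of a balanced binary tree on $\{1,\dots,k\}$.

To *search* it, move repeatedly to the child with the larger estimate, using accuracy $\gamma/(2\lceil\log_2N\rceil)$. This takes $O(\log^4N/\gamma^2)$ questions for any fixed failure probability. Accurate estimates lead to an $E_i$ with $f(E_i\cup M)\ge f(E)-\gamma$. Consequently,
$$f(E_i)\ge f(E)-\gamma\qquad\text{if }M=\emptyset\text{ or }f(M)<f(E)-\gamma.\tag{6}$$
The algorithms below perform a constant number of searches, so we may take all estimates to be accurate except with probability $0.01$. We also use the second moment bound: if pairwise independent events have total probability $w$, at least one occurs with probability at least $w/(1+w)$.

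**Theorem 4.** *For each prime $g$, there is a vocabulary with $N=g^2+g$ and $K=O(g^3)$ such that $D(n)\ge g^{1/3}$ for all $n<g$. Nevertheless, for $0<\varepsilon\le1/4$, an $\varepsilon$-optimal item can be found with probability at least $2/3$ using $O(\log^4N/\varepsilon^2)$ questions and $O(1/\varepsilon^2)$ recommendations.*

*Proof.* The items form disjoint blocks $B_*$ and $B_x$ for $x\in\mathbb F_g$, each a copy of $\mathbb F_g$. For $\alpha,\beta\in\mathbb F_g$, a *line* takes the item $\alpha x+\beta$ from every $B_x$. The vocabulary consists of:

- the unmasked tree on all blocks;
- for each $x$, the tree on the items of $B_x$ with mask $B_*$;
- for each $x$, the tree on the items of $B_*$ with mask $B_x$;
- for each line, the unmasked tree on its items.

Every key-term contains a whole block or lies in a line. Let $n<g$ and suppose $D(n)<\infty$. Among key-terms containing a block, take one of least rank $r$, so that $1\le r\le D(n)$. Every key-term of lower rank meets that block in at most one item. Summing the constraints of (1) over the block gives $1\ge g\min\{1/n,1/r^3\}$. Hence $r^3\ge g$.

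For the algorithm, put $\gamma=\varepsilon/8$. One trial collects up to three items:

1. Search the blocks. If the result is some $B_x$, search its items with mask $B_*$.
2. Search the items of $B_*$ with a uniformly random mask $B_x$.
3. Search a uniformly random line.

If $f(B_*)<\mu^*-2\gamma$, then by (6) step 1 finds a $2\gamma$-optimal item. Assume now that $f(B_*)\ge\mu^*-2\gamma$.

If at least half of the blocks $B_x$ have $f(B_x)<\mu^*-3\gamma$, then step 2 finds a $3\gamma$-optimal item with probability at least $1/2$. Otherwise, more than half of these blocks contain a $3\gamma$-optimal item. Fix one in each. A random line hits them pairwise independently, each with probability $1/g$. So step 3 finds a $4\gamma$-optimal item with probability at least $1/3$.

Run ten trials and apply MOSS to the collected items. ∎

**Answer to RQ2.** No. Without conjunction, the number of questions can be exponentially smaller than the depth.

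### 5.3 No Efficient Criterion in General

We use the following theorem of Dinur et al. [17]. For every $\beta'\in(0,1)$ there is a constant $d$ for which this problem is NP-hard. The input is a system of $\nu$ quadratic equations over a field $\mathbb F$ with $\log|\mathbb F|=\Theta(\log^{\beta'}\nu)$, each involving at most $d$ variables. One must distinguish a satisfiable system from one in which every assignment satisfies at most a $2/|\mathbb F|$ fraction of the equations.

**Theorem 5.** *For every $\beta\in(0,1)$ there is a constant $C$ for which the following is NP-hard. Given an explicitly listed vocabulary, not necessarily conjunctive, with $s=N+K$, distinguish between:*

1. *$\varepsilon^2Q^*(\varepsilon)\ge2^{\log^\beta s}$ for all $0<\varepsilon\le1/4$;*
2. *$\varepsilon^2Q^*(\varepsilon)\le C\log^4s$ for all $0<\varepsilon\le1/4$.*

*Proof.* Take $\beta'\in(\beta,1)$ and a sufficiently large system as above. We may assume that each equation has a solution. Let $g$ be the largest prime with $g^d\le|\mathbb F|/4$. Inject $\mathbb F$ into a vector space over $\mathbb F_g$ of least possible dimension. The affine functionals give a polynomial-size pairwise independent family $\Phi$ of maps $\mathbb F\to\mathbb F_g$.

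The items form disjoint blocks, each a copy of $\mathbb F_g$. There is one block $B_*$. There is a block $B_{e,\tau}$ for each equation $e$ and each assignment $\tau$ to its variables that satisfies it. There is a block $B_{v,\sigma}$ for each variable $v$ and value $\sigma\in\mathbb F$. Put $U_e=\bigcup_\tau B_{e,\tau}$. The vocabulary consists of:

- (i) the unmasked tree on all blocks and, for each $e$, the unmasked tree on the blocks $B_{e,\tau}$;
- (ii) for each block $B\ne B_*$, the tree on its items with mask $B_*$;
- (iii) for each $e$, the tree on the items of $B_*$ with mask $U_e$;
- (iv) for each $e,\tau$ and each variable $v$ of $e$, the tree on the items of $B_{e,\tau}$ with mask $B_{v,\tau(v)}$;
- (v) for each $v$ and $\phi\in\Phi$, the unmasked tree on the items $\phi(\sigma)\in B_{v,\sigma}$, $\sigma\in\mathbb F$.

The construction takes polynomial time.

*Satisfiable systems are hard to learn.* Fix a satisfying assignment. Call $B_*$ and all blocks consistent with the assignment *active*. Give one uniformly random item in each active block mean $\frac12+2\varepsilon$, and give all other items mean $\frac12$.

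A key-term of types (i)–(iv) either contains a whole active block or meets none, so its value is deterministic. A key-term of type (v) contains at most one item from the active blocks. Lemma 3 therefore applies with $q=g/4$ and $m=g$. It gives $\varepsilon^2Q^*(\varepsilon)\ge g/8\ge2^{\log^\beta s}$.

*Far-from-satisfiable systems are easy to learn.* Put $\gamma=\varepsilon/12$. One trial draws a uniformly random equation $e$ and collects $O(d)$ items:

1. Search all blocks. Unless the result is $B_*$, search its items using (ii).
2. Search tree (iii) for $e$.
3. Search the blocks $B_{e,\tau}$ to obtain $\tau$. For each variable $v$ of $e$, search tree (iv) for $(e,\tau,v)$.
4. For each variable $v$ of $e$, search tree (v) with a uniformly random $\phi$.

Define $\Gamma_v=\{\sigma:f(B_{v,\sigma})\ge\mu^*-5\gamma\}$. Call an equation *bad* if it has a solution $\tau$ with $\tau(v)\in\Gamma_v$ and $|\Gamma_v|<g$ for all its variables. Choosing each variable uniformly from its list, when that list is nonempty, satisfies each bad equation with probability at least $g^{-d}$. So at most a $2g^d/|\mathbb F|\le1/2$ fraction of the equations are bad.

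Suppose $e$ is not bad. We apply (6) in each case below.

- If $f(B_*)<\mu^*-2\gamma$, step 1 finds a $2\gamma$-optimal item.
- Otherwise, if $f(U_e)<\mu^*-3\gamma$, step 2 finds a $3\gamma$-optimal item.
- Otherwise, step 3 obtains $\tau$ with $f(B_{e,\tau})\ge\mu^*-4\gamma$. If $\tau(v)\notin\Gamma_v$ for some $v$, it finds a $5\gamma$-optimal item.
- Otherwise, some variable of $e$ has $|\Gamma_v|\ge g$. By pairwise independence, step 4 finds a $6\gamma$-optimal item with probability at least $1/2$.

Each trial thus finds an $\varepsilon/2$-optimal item with probability at least $1/4$. A constant number of trials followed by MOSS gives the second alternative. ∎

**Answer to RQ3.** Not unless P = NP. No polynomial-time computable quantity can then be related to $\varepsilon^2Q^*(\varepsilon)$ on all vocabularies up to a fixed power and polylogarithmic factors.

## 6 Conclusion

With noisy discounted-maximum feedback, a conjunctive vocabulary supports fast learning exactly when it contains a shallow hierarchy, up to a power $3/2$ and polylogarithmic factors. The hierarchy can be computed before the user arrives. Without conjunction, fast learning can come from other sources, and recognizing them is NP-hard.

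Our bounds do not determine where a given vocabulary lies between $D(n)^2$ and $D(n)^3$. It also remains open whether $\log K$ can be replaced by $\log N$ in Theorem 2, and whether a similar theory holds in the contextual setting of [1].
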